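# THE HARDNESS OF FINDING SMALL DESCRIPTIONS OF ONE-LETTER LANGUAGES FROM COMPLETE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Angluin [1976] showed that a smallest deterministic automaton can be found in polynomial time from a "uniform-complete" sample, which classifies every string of length at most $k$. She also showed that finding a shortest regular expression is NP-hard for arbitrary samples over two letters.

We show that finding a shortest regular expression, or a smallest nondeterministic automaton, is NP-hard for uniform-complete samples over *one* letter. If $P\ne NP$, neither can be approximated in polynomial time within a factor $k^{1/14-\epsilon}$, for any $\epsilon>0$.

We then suppose that the whole one-letter language is given, by a deterministic automaton with $N$ states. Approximation within $N^{1/14-\epsilon}$ is again NP-hard. For some $\delta>0$, approximation within $N^\delta$ is $\Sigma_2^p$-hard, and the exact decision problems are $\Sigma_2^p$-complete. All the hard languages are cofinite.

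# CHAPTER 1. Introductory

## 1.1 Introduction and Example

Suppose we are told which of the strings $1^0,1^1,\dots,1^{12}$ belong to a language $L$:

| lengths in $L$ | lengths not in $L$ |
|---|---|
| 0, 5, 7, 10 | 1, 2, 3, 4, 6, 8, 9, 11, 12 |

One description of these data is $(1^5)^*\vee(1^7)^*$, of length 15. Had 12 been in the left column, we could have used $(1^5(\Lambda\vee 11))^*$, of length 10, in which the two loops share five letters. A single entry thus decides whether two loops may overlap. We will see that such decisions can encode the colouring of an arbitrary graph.

Three results of Angluin [1976] lead to our question.

1. Uniform-complete samples make the inference of smallest deterministic automata easy (Chapter 2, Theorem 2).
2. The inference of shortest regular expressions is NP-hard for arbitrary samples over two letters (Chapter 3, Theorem 2).
3. Over one letter, it is NP-hard to minimize the number of disjuncts in an expression $(1^{x_1})^*\vee\dots\vee(1^{x_r})^*$ compatible with an arbitrary sample (Chapter 3, Theorem 4). That theorem does not address total length.

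We ask how much of the hardness survives when there is only one letter, no data are missing, and an approximate answer is acceptable.

Over larger alphabets, strong negative results are known for arbitrary samples (Pitt and Warmuth [1993]) and for languages given by deterministic automata (Jiang and Ravikumar [1993]). Over one letter, minimization is hard when the *input* is nondeterministic (Stockmeyer and Meyer [1973], Gruber and Holzer [2007]). Those arguments use inputs that are far smaller than any equivalent deterministic automaton.

The closest earlier work is that of Jiang, McDowell and Ravikumar [1991], on converting a one-letter deterministic automaton to a smallest nondeterministic one. For an input that is a single cycle, they showed that the problem is in NP, and is not in P unless $NP\subseteq DTIME(n^{O(\log n)})$. As they observed, this falls short of NP-hardness. Gramlich [2003] approximated the cyclic case within a logarithmic factor.

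For general one-letter deterministic automata with $N$ states, Gruber and Holzer [2007] noted the upper bound $\Sigma_2^p$ and gave an $O(\sqrt N)$-approximation. For arbitrary one-letter samples, Gramlich and Herrmann [2005] gave an intractability result and an algorithm that finds an automaton of size quadratic in the optimum.

We know of no published proof of NP-hardness for either kind of complete data. Chapter 2 proves it for both, with a polynomial gap. Chapter 3 shows that a polynomial gap persists at the second level of the polynomial hierarchy when the whole language is given.

## 1.2 Definitions, Notation

We identify $1^y$ with the integer $y\ge0$, so concatenation becomes addition. For a set $A$ of integers, $\langle A\rangle$ denotes the set of finite sums of elements of $A$, including $0$. We use the fact that $\langle a,a+1\rangle$ contains every integer $\ge a^2$.

**Definition:** The *$k$-uniform-complete sample* of $L$ records which of $0,1,\dots,k$ lie in $L$. A description is *compatible* with it if the language described agrees with $L$ on these numbers.

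**Definition:** An *expression* is a regular expression over $\{1\}$. Following Angluin, its *length* is the number of occurrences of $1,\Lambda,\emptyset,\vee,*$ in it.

**Definition:** An *automaton* is nondeterministic unless we say otherwise. It has initial states, final states, and no null transitions. Its *size* is its number of states. An *accepting walk* leads from an initial state to a final state. A *cycle* always means a simple cycle, so a cycle of length $\ell$ has $\ell$ states.

An expression of length $s$ is equivalent to an automaton with one initial state and at most $s+1$ states (Glushkov [1961]). Our lower bounds allow several initial states, so the results hold under either convention.

For $A=\{a_1<\dots<a_r\}$, let $H(A)$ be the familiar Horner form (see Ellul et al. [2005]):
$$1^{a_1}(\Lambda\vee1^{a_2-a_1}(\Lambda\vee\cdots(\Lambda\vee 1^{a_r-a_{r-1}})\cdots)).$$
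We put $H(\emptyset)=\emptyset$ and $H(\{0\})=\Lambda$. Then $H(A)$ denotes $A$. If $A\subseteq[0,a]$ with $a\ge1$, its length is at most $3a$.

All reductions are deterministic, polynomial-time and many-one. We assume that instances are sufficiently large, since those of bounded size can be decided directly.

# CHAPTER 2. Finding a Smallest Description Compatible with a Uniform-Complete Sample

## 2.1 The Complexity of the Problem

**Theorem 1:** Fix $0<\epsilon<1/14$. Suppose we are given an integer $s$ and the $k$-uniform-complete sample of a one-letter language $L$ that contains every $y\ge k$. It is NP-hard to distinguish the following cases:

1. $L$ is denoted by an expression of length at most $s$, without nested stars.
2. Every automaton compatible with the sample has more than $s\cdot\max\{k^{1/14-\epsilon},\,s^{1/13-\epsilon}\}$ states.

The proof uses the following result of Zuckerman [2007], which derandomizes a theorem of Feige and Kilian [1998].

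**Theorem (Zuckerman):** For every $\eta>0$, it is NP-hard to distinguish graphs on $m$ vertices with chromatic number $\chi\le m^\eta$ from those with $\chi\ge m^{1-\eta}$.

We will give each vertex a loop of length about $p$. All the loops of one colour will share their letters, at a total cost of $O(p)$. In any small compatible automaton, the loops of adjacent vertices will have to be disjoint.

## 2.2 A Class of Numbers

We need numbers $g_i$ such that each small combination $ag_i+bg_j$ can be written as a sum in only one way.

The construction combines three known ideas. The first is Erdős's set of points with no three on a line (see Roth [1951]). The second is the use of a square to isolate two points, as in the theory of neighborly polytopes (Gale [1963]). The third is to encode points in convex position as the digits of integers (Behrend [1946], Bosznay [1989]; see also Pham and Zakharov [2024]).

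Let $m\ge3$, and choose a prime $q$ with $m\le q<2m$. For $0\le i<m$ let
$$z_i=(1,\ i,\ i^2\bmod q)^T,\qquad V_i=z_iz_i^T .$$
Any three of the $z_i$ are linearly independent over the reals, because modulo $q$ their determinant is a nonzero Vandermonde determinant.

Index rows and columns by $0,1,2$, and put $(w_0,w_1,w_2)=(1,q,q)$ and $D=3\,\mathrm{diag}(1,q^2,q^2)$.

**Definition:** A *padding matrix* is a matrix $D+E$, where $E$ is a symmetric integer matrix with $E_{00}=0$ and $0\le E_{ab}\le w_aw_b$. A *basic matrix* is either some $V_i$ or a padding matrix.

Padding matrices are positive definite. Indeed, dividing entry $(a,b)$ by $w_aw_b$ leaves diagonal entries at least $3$ and all other entries in $[0,1]$.

**Definition:** A *collection* is a finite multiset of basic matrices. Its *total* is the sum $A$ of its members, and its *level* is $A_{00}$.

Each $V_i$ has level 1 and each padding matrix has level 3. A collection of level $t\ge1$ satisfies
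$$0\le A_{ab}<2t\,w_aw_b, \tag{1}$$
since each basic matrix does.

We read $A_{01},A_{02},A_{11},A_{12},A_{22}$ as the digits of a number in mixed radix, giving position $(a,b)$ the radix $4m\,w_aw_b$. The product of the five radices is
$$p=(4m)^5q^8=\Theta(m^{13}).$$

**Definition:** The *code* of a collection is $pA_{00}$ plus the sum of these five entries, each multiplied by its place value. The code of $\{V_i\}$ is denoted $g_i$.

Codes add when collections are united, and a collection of level $t$ has code at least $tp$. If $t\le2m$, then by (1) every digit is smaller than its radix. In that case the code is less than $(t+1)p$, and the total can be read from it. In particular $p\le g_i<2p$. Note also that $g_0=p$.

**Lemma 1.1:** Let $i\ne j$, $a,b\ge0$ and $a+b\le2m$. The only collection with code $ag_i+bg_j$ consists of $a$ copies of $V_i$ and $b$ copies of $V_j$.

**Proof:** This code is less than $(2m+1)p$. Any collection having it therefore has level at most $2m$, and so has total $A=aV_i+bV_j$.

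Choose a real vector $u\ne0$ orthogonal to $z_i$ and $z_j$. Then $u^TV_iu=u^TV_ju=u^TAu=0$. For every other index $l$ we have $u^TV_lu=(u^Tz_l)^2>0$. Every padding matrix also gives a positive value. Hence only $V_i$ and $V_j$ occur. These two matrices are linearly independent, so their multiplicities are $a$ and $b$. □

## 2.3 Encoding a Colouring Problem

Let $G$ be a graph on $\{0,\dots,m-1\}$, with chromatic number $\chi$.

**Definition:** A collection is *forbidden* if its set of distinct members is exactly $\{V_i,V_j\}$ for some edge $ij$ of $G$. The language $L_G$ is the set of codes of collections that are not forbidden. We put $k=16mp$.

**Lemma 1.2:** $L_G$ contains every $y\ge k$.

**Proof:** Collections of $4m$ padding matrices have as totals all the symmetric integer matrices $4mD+E$ with $E_{00}=0$ and $0\le E_{ab}\le4m\,w_aw_b$. Their codes therefore include $p$ consecutive integers, starting at $4m$ times the code of $\{D\}$. This starting point is less than $16mp$. Adding copies of $V_0$, whose code is $p$, gives all larger integers. None of these collections is forbidden. □

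**Lemma 1.3:** $L_G$ is denoted by an expression of length at most $30p\chi$, without nested stars.

**Proof:** Let $\Gamma$ be the set of codes of single basic matrices. Let $F$ consist of

- the codes of single padding matrices,
- the numbers $g_i+g_j$ for distinct nonadjacent $i,j$, and
- the numbers $g_i+g_j+g_l$ for distinct $i,j,l$.

All elements of $\Gamma\cup F$ are less than $4p$. Fix a proper colouring with $\chi$ colours, and let $\Gamma_c=\{g_i: i\text{ has colour }c\}$. Consider
$$H(F)\,H(\Gamma)^*\ \vee\ H(\Gamma_1)^*\vee\dots\vee H(\Gamma_\chi)^*. \tag{2}$$

The first term gives the codes of the collections that contain a padding matrix, two nonadjacent vertices, or three distinct vertices. No such collection is forbidden. The remaining terms give codes of collections whose vertices form an independent set, and these are not forbidden either.

A collection that is neither forbidden nor covered by the first term is empty or consists of copies of one $V_i$. Its code lies in some $\langle\Gamma_c\rangle$. Thus (2) denotes $L_G$. Its length is at most $24p+6p\chi$. □

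**Lemma 1.4:** Every automaton compatible with the $k$-uniform-complete sample of $L_G$ has at least $p\chi/(1+\ln m)$ states.

**Proof:** Let such an automaton have $S$ states. Since $\chi\le m$, we may assume $S<mp$.

1. *Each vertex has a cycle.* The number $x_i=mg_i$ lies in $L_G$, and $S<x_i<2mp$. Fix an accepting walk of length $x_i$. Its first repeated state closes a cycle $C_i$, of some length $\ell_i\le S$.

2. *The length $\ell_i$ is a multiple of $g_i$.* Omitting or repeating $C_i$ shows that $x_i-\ell_i$ and $x_i+\ell_i$ are accepted. Both are at most $k$, so both are codes of collections. The union of these two collections has code $2mg_i$. By Lemma 1.1 with $b=0$, it contains only copies of $V_i$. Hence $\ell_i=t_ig_i$ with $1\le t_i\le m$. In particular, $C_i$ has at least $p$ states.

3. *Adjacent vertices have disjoint cycles.* Suppose $i\ne j$ and the cycles $C_i,C_j$ share a state. Inserting $C_j$ into the walk for $x_i$ shows that $mg_i+t_jg_j$ is accepted. This number is at most $k$, so it lies in $L_G$. By Lemma 1.1 it is the code of just one collection, whose distinct members are $V_i$ and $V_j$. So $ij$ is not an edge.

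4. *The cycles give a colouring.* Let $Z$ be a nonempty set of vertices. By step 2, some state lies on $C_i$ for at least $|Z|p/S$ vertices $i\in Z$. By step 3 these vertices are independent. Give them a new colour, remove them, and repeat. Starting with all vertices, at most $me^{-rp/S}$ remain after $r$ rounds. Since $S\ge p$,
$$\chi\le1+(S/p)\ln m\le(S/p)(1+\ln m).\qquad\square$$

### Analysis

The sample can be computed in time polynomial in $m$. We form (2) with a separate colour for each vertex, and test $0,\dots,k$ for membership.

Choose a small rational $\eta>0$ and put $s=30p\lfloor m^\eta\rfloor$. If $\chi\le m^\eta$, Lemma 1.3 gives case 1 of the theorem. If $\chi\ge m^{1-\eta}$ and $m$ is large, Lemma 1.4 shows that more than $s\,m^{1-3\eta}$ states are needed. Since $k=\Theta(m^{14})$ and $s=\Theta(m^{13+\eta})$, this gives case 2 when $\eta$ is small enough. Theorem 1 is proved. □

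**Corollary 1.1:** Given a one-letter uniform-complete sample and an integer $s$, it is NP-complete to decide whether there is a compatible expression of length at most $s$. The same holds for automata with at most $s$ states.

**Proof:** Hardness follows from Theorem 1 and the conversion of expressions to automata. Compatible descriptions of size $O(k)$ always exist, and compatibility can be tested in polynomial time. Both problems are therefore in NP. □

**Corollary 1.2:** Assume $P\ne NP$ and fix $\epsilon>0$. Let $opt$ be the least size of an expression, or the least size of an automaton, compatible with a one-letter $k$-uniform-complete sample. No polynomial-time algorithm always finds a compatible description, of either kind, of size at most
$$\max\{opt\cdot k^{1/14-\epsilon},\ opt^{14/13-\epsilon}\}.$$
The same holds for descriptions equivalent to a given one-letter deterministic automaton with $k$ states.

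**Proof:** We may assume that $\epsilon$ is small. Apply Theorem 1 with $\epsilon/2$, which absorbs the extra state in the conversion. For the last assertion, $L_G$ has a deterministic automaton with $k+1$ states by Lemma 1.2, and (2) denotes $L_G$ exactly. □

### Note

The class $(1^{x_1})^*\vee\dots\vee(1^{x_r})^*$ of Angluin's one-letter theorem could not have served here. In a uniform-complete sample, a nonzero positive example with no proper divisor among the positive examples must be one of the $x_i$. These forced disjuncts generate all the nonzero positive examples. Inference in that class is therefore easy for such samples.

# CHAPTER 3. Finding a Smallest Description Equivalent to a Deterministic Automaton

## 3.1 The Complexity of the Problem

A small nondeterministic automaton may make its first error on a very long string. Describing a language exactly can therefore be harder than fitting a sample of it.

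**Theorem 2:** There is a $\delta>0$ with the following property. Given an integer $s$ and an $N$-state deterministic automaton for a cofinite one-letter language $L$, it is $\Sigma_2^p$-hard to distinguish these cases:

1. $L$ is denoted by an expression of length at most $s$, without nested stars.
2. Every automaton accepting $L$ has more than $sN^\delta$ states.

We reduce from SUCCINCT SET COVER. An instance is a list $\Phi=(\phi_1,\dots,\phi_m)$ of formulas in disjunctive normal form, with at most three literals in each term. A *cover* is a set $J$ such that $\bigvee_{j\in J}\phi_j$ is a tautology. Let $\kappa$ be the least size of a cover, or $\infty$ if none exists.

**Theorem (Umans [1999]):** There is a $\delta_0\in(0,1]$ such that, given $\Phi$ and a positive integer $b$, it is $\Sigma_2^p$-hard to distinguish $\kappa\le b$ from $\kappa>b|\Phi|^{\delta_0}$. Here $|\Phi|$ is the length of the instance.

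Each formula will correspond to an expensive loop. Cheap loops will generate all the short strings that it generates, so the language will not depend on which cover is chosen. The cheap loops will, however, miss certain very long strings. To generate those, a small description must include the expensive loops of a cover.

## 3.2 A Class of Languages

Let $n$ be the larger of $|\Phi|^2$ and a sufficiently large absolute constant. Put
$$\lambda=n^{11},\quad B=n^{43},\quad X=n^{60},\quad R=X^9,\quad U=\lambda^2R,\quad T=4U^2 .$$
An expensive loop will cost about $U$. Since $n$ is large, $T<2^n$.

Choose distinct primes not exceeding $n^2$: a prime $\theta_x$ for each variable $x$, a prime $\pi_j$ for each formula $\phi_j$, and $n$ further primes $\gamma_1,\dots,\gamma_n$. In the manner of Stockmeyer and Meyer [1973], an integer $y$ determines a truth assignment: $x$ is true if and only if $\theta_x\mid y$.

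We introduce three kinds of *symbols*, each with a *condition* on $y$:

| symbol | condition |
|---|---|
| $f_\tau$, for each occurrence $\tau$ of a term in a formula $\phi_j$ | $\pi_j\nmid y$, and the assignment of $y$ satisfies $\tau$ |
| $c_j$, for $1\le j\le m$ | $\pi_j\mid y$ |
| $r_{ji}$, for $1\le j\le m$, $1\le i\le n$ | $\pi_j\mid y$ and $\gamma_i\nmid y+1$ |

The condition of a symbol $\xi$ involves at most four primes. It therefore depends only on $y$ modulo some $d_\xi\le n^8$.

There are at most $3n^2$ symbols. Number them from 1, and give the $\nu$-th the value
$$R+\nu X+\nu^2X^2+\dots+\nu^7X^7 .$$
We use the same letter for a symbol and its value. All values lie between $R+X$ and $R(1+1/X)$.

**Lemma 2.1:** Suppose $\beta_0+\sum_\xi\beta_\xi\,\xi=0$, where all coefficients are integers of absolute value at most $4B$ and at most eight of the $\beta_\xi$ are nonzero. Then all coefficients vanish.

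**Proof:** Index the coefficients by the numbers $\nu\ge 1$ of their symbols, and expand in powers of $X$. The coefficients of the expansion are $\beta_0$ and the sums $\sum_{\nu\ge1}\beta_\nu\nu^e$ for $0\le e\le7$. Each has absolute value at most $32B(3n^2)^7<X$. The lowest nonzero one would have to be divisible by $X$, so all vanish. The conclusion follows from Vandermonde's determinant. □

Choose $0\le e_j<\pi_j$ so that $a_j=\lambda^2c_j+e_j$ is divisible by $\pi_j$.

**Definition:** The *pieces* are the following sets.

- $A_\tau$ consists of the members of $\langle f_\tau,\ f_\tau+1\rangle$ that satisfy the condition of $f_\tau$.
- $A_{ji}$ consists of the members of $\langle\lambda c_j-r_{ji},\ \lambda r_{ji}+e_j,\ \lambda r_{ji}+e_j+\pi_j\rangle$ that satisfy the condition of $r_{ji}$.

The language $L_\Phi$ is the union of all the pieces with $\{y:y\ge T\}$.

There are at most $2n^2$ pieces, and their generators all lie between $R$ and $2\lambda R$. A deterministic automaton for $L_\Phi$ with $T+1$ states can be constructed in polynomial time.

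## 3.3 Encoding a Covering Problem

**Lemma 2.2:** If $\kappa$ is finite, $L_\Phi$ is denoted by an expression of length at most $(\kappa+\frac12)U$, without nested stars.

**Proof:** Let $K_j=\langle a_j,a_j+\pi_j\rangle$. This set consists of multiples of $\pi_j$. Since $a_j\le2U$, it contains every multiple of $\pi_j$ that is at least $T$.

For each $i$ we have
$$a_j=\lambda(\lambda c_j-r_{ji})+(\lambda r_{ji}+e_j),$$
and similarly for $a_j+\pi_j$. So every $y\in K_j$ is a sum of generators of $A_{ji}$. If $y+1<2^n$, some $\gamma_i$ does not divide $y+1$. Therefore
$$\text{every }y\in K_j\text{ with }y+1<2^n\text{ lies in a piece.}\tag{3}$$
Since $T<2^n$, it follows that $K_j\subseteq L_\Phi$.

Let $J$ be a cover of size $\kappa$, and let $y\ge T$. If $\pi_j\mid y$ for some $j\in J$, then $y\in K_j$. Otherwise, choose $j\in J$ and a term $\tau$ of $\phi_j$ satisfied by the assignment of $y$. Then $y\in A_\tau$, since $y\ge f_\tau^2$. Thus $L_\Phi$ is the union of the pieces and the sets $K_j$ for $j\in J$.

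Consider a piece with generators $g_1,\dots,g_t$, where $t\le3$, and modulus $d$. It is denoted by
$$H(F)\,H(\{dg_1,\dots,dg_t\})^*,$$
where $F$ consists of the sums $\sum b_lg_l$ with $0\le b_l<d$ that satisfy its condition. With one sign $\vee$, this has length at most $25n^8\lambda R$. All the pieces together cost at most $50U/n\le U/4$.

The set $K_j$ is denoted by $(1^{a_j}(\Lambda\vee1^{\pi_j}))^*$. With one sign $\vee$, this has length $a_j+\pi_j+4\le U+U/(4n)$. Since $\kappa\le n$, the total is at most $(\kappa+\frac12)U$. □

For the converse we need some facts about the smaller members of $L_\Phi$. Put $Y=n^{10}U$, which is less than $T$. For each $y\in L_\Phi$ with $y\le Y$, fix a piece containing $y$ and a way of writing $y$ as a sum of its generators. There are at most $Y/R=n^{32}$ summands. Expanding them gives
$$y=\sum_\xi v(y)_\xi\,\xi+\rho(y),\qquad |v(y)_\xi|\le B,\quad0\le\rho(y)\le B .$$
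The integer vectors $v(y)$ have the following properties.

**(a)** At most two coordinates of $v(y)$ are nonzero, and at most one of these belongs to a symbol $c_j$.

**(b)** If $v(y)_\xi\ne0$, then $y$ satisfies the condition of $\xi$.

**(c)** For every $j$, the number $v(y)_{c_j}+\lambda\sum_iv(y)_{r_{ji}}$ is divisible by $\lambda^2$.

**(d)** If $y_1-y_2=y_3-y_4$, then $v(y_1)-v(y_2)=v(y_3)-v(y_4)$.

Properties (a) and (b) follow from the definition of the pieces. Property (c) holds for each generator, and hence for sums. Property (d) follows from (a) and Lemma 2.1.

**Lemma 2.3:** Every automaton accepting $L_\Phi$ has at least $\min\{\kappa,n+1\}\,U$ states.

**Proof:** Let such an automaton have $S<(n+1)U$ states. We may assume that every state lies on an accepting walk, and hence on one of length less than $2S$. We will find a cover of size at most $S/U$.

Let $C$ be a cycle of length $\ell$. Choose an accepting walk of length $y_0<2S$ that meets $C$, and put
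$$\Delta(C)=v(y_0+\ell)-v(y_0).$$
By (d), whenever an accepting walk of length $y$ meets $C$ and $y+\ell\le Y$,
$$v(y+\ell)=v(y)+\Delta(C).\tag{4}$$

1. *$\Delta(C)\ne0$.* Otherwise all the numbers $y_0+t\ell\le Y$, for $t\ge0$, have the same vector, and so lie within $B$ of $y_0$. But the largest of them exceeds $Y-S>2S+B$.

2. *If $\Delta(C)_\xi\ne0$, the length $y$ of every accepting walk that meets $C$ satisfies the condition of $\xi$.* Write $d=d_\xi$, and cut the walk at a state of $C$. Within either part, whenever a state recurs after a multiple of $d$ steps, delete those steps. Each part eventually has length less than $Sd$.

   We obtain an accepting walk that meets $C$ and has length $y'<2Sd$, with $y'\equiv y\pmod d$. Since $y'+d\ell<3Sd\le Y$, equation (4) gives $v(y'+d\ell)=v(y')+d\Delta(C)$. Hence $v(y')_\xi$ or $v(y'+d\ell)_\xi$ is nonzero. Both lengths are congruent to $y$ modulo $d$, so the assertion follows from (b).

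3. *Suppose that $C$ and $C'$, possibly equal, share a state. If $\Delta(C)_{c_j}\ne0$ and $\Delta(C')_{c_{j'}}\ne0$, then $j=j'$.* Let $\ell,\ell'$ be their lengths, and take an accepting walk of length $y<2S$ through the shared state. For $t,t'\in\{0,1,2\}$, equation (4) gives
$$v(y+t\ell+t'\ell')=v(y)+t\Delta(C)+t'\Delta(C').$$
   The coordinate $c_j$ vanishes for at most three of these nine pairs, and the same is true of $c_{j'}$. For some pair both are nonzero, so $j=j'$ by (a).

4. *Expensive cycles.* Call $C$ a *$j$-cycle* if $c_j$ is the only nonzero coordinate of $\Delta(C)$. By (c), this coordinate is a multiple of $\lambda^2$. The length $\ell$ is positive and differs from $\Delta(C)_{c_j}\,c_j$ by at most $B$. So the coordinate is positive, and
$$\ell\ge\lambda^2(R+X)-B\ge U.$$
   Let $J$ be the set of $j$ for which a $j$-cycle exists. By step 3, such cycles for different $j$ are disjoint. Thus $|J|\le S/U$.

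5. *$J$ is a cover.* Take any truth assignment. By the Chinese remainder theorem, there is a $y\ge T$ that determines this assignment and also satisfies
$$\gamma_i\mid y+1\ \text{ for all }i,\qquad\qquad \pi_j\mid y\iff j\notin J .$$
   This $y$ is accepted and exceeds $S$, so an accepting walk for it contains a cycle $C$.

   By step 2, every coordinate $r_{ji}$ of $\Delta(C)$ is zero. Suppose every coordinate $f_\tau$ were zero as well. By steps 1 and 3, $C$ would be a $j$-cycle for some $j$. Then $j\in J$, while step 2 gives $\pi_j\mid y$. This contradicts the choice of $y$.

   So $\Delta(C)_{f_\tau}\ne0$ for some term $\tau$ of some $\phi_j$. By step 2, the assignment satisfies $\tau$ and $\pi_j\nmid y$. The latter means that $j\in J$. The assignment was arbitrary, so $J$ is a cover. □

### Analysis

Let $(\Phi,b)$ be an instance of Umans's problem. We may assume $b\le m$. Put $s=(b+1)U$.

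If $\kappa\le b$, Lemma 2.2 gives case 1 of the theorem. Suppose instead that $\kappa>b|\Phi|^{\delta_0}$. Since $b|\Phi|^{\delta_0}\le n$, Lemma 2.3 shows that every automaton for $L_\Phi$ has more than
$$b|\Phi|^{\delta_0}U\ \ge\ \tfrac12\,s\,|\Phi|^{\delta_0}$$
states. The number $N=T+1$ is bounded by a fixed polynomial in $|\Phi|$, so case 2 holds for a sufficiently small $\delta>0$. Theorem 2 is proved. □

**Corollary 2.1:** Given a one-letter deterministic automaton and an integer $s$, it is $\Sigma_2^p$-complete to decide whether there is an equivalent expression of length at most $s$. The same holds for nondeterministic automata with at most $s$ states.

**Proof:** Hardness follows from Theorem 2. An $N$-state input has an equivalent expression of length $O(N)$, obtained from the Horner forms of its tail and cycle. It therefore suffices to guess a description of polynomial size. Equivalence of one-letter descriptions is in coNP (Stockmeyer and Meyer [1973]). □

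### Discussion

The languages $L_\Phi$ show concretely how the problems of Chapters 2 and 3 differ. Suppose $\kappa$ is finite. By (3) and the proof of Lemma 2.2, the pieces alone agree with $L_\Phi$ on all lengths up to $2^n-2$. They have an expression of length at most $U/4$, whereas every correct expression has length at least $U-1$.

Thus every shortest expression compatible with the $k$-uniform-complete sample is wrong for all $k\le2^n-2$. The same holds for smallest nondeterministic automata. In contrast, a smallest compatible deterministic automaton is correct once $k\ge2T+2$, which is polynomial in $n$. This is a quantitative instance of the dependence on representation discussed in Section 1.2 of Angluin [1976].

# CHAPTER 4. Summary

Unless $P=NP$, Angluin's algorithm for uniform-complete samples has no polynomial-time counterpart for regular expressions or nondeterministic automata. This holds over a single letter, and even if the answer may be too large by a factor $k^{1/14-\epsilon}$. When the whole language is given by a deterministic automaton, the corresponding bound holds, and approximation within some smaller polynomial factor is $\Sigma_2^p$-hard.

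We have not determined the best exponents. For converting one-letter deterministic automata to small nondeterministic ones, Corollary 1.2 and the algorithm of Gruber and Holzer place the exponent of the best polynomial-time ratio between $1/14$ and $1/2$, assuming $P\ne NP$. We have made no attempt to optimize $\delta$. Our expressions use all three operators, so the proofs do not cover Angluin's restricted operator sets $\{\cdot,*\}$ and $\{\cdot,\vee\}$.

# REFERENCES

- Angluin, D. (1976). "An application of the theory of computational complexity to the study of inductive inference," Ph.D. thesis, Memorandum ERL-M586, University of California, Berkeley.
- Behrend, F.A. (1946). "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA* 32.
- Bosznay, Á.P. (1989). "On the lower estimation of non-averaging sets," *Acta Math. Hungarica* 53.
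- Ellul, K., Krawetz, B., Shallit, J., and Wang, M. (2005). "Regular expressions: new results and open problems," *J. Automata, Languages and Combinatorics* 10.
- Feige, U. and Kilian, J. (1998). "Zero knowledge and the chromatic number," *J. Computer and System Sciences* 57.
- Gale, D. (1963). "Neighborly and cyclic polytopes," *Proc. Symposia in Pure Mathematics* 7.
- Glushkov, V.M. (1961). "The abstract theory of automata," *Russian Mathematical Surveys* 16.
- Gramlich, G. (2003). "Probabilistic and nondeterministic unary automata," *Proc. MFCS*.
- Gramlich, G. and Herrmann, R. (2005). "Learning unary automata," *Proc. DCFS*.
- Gruber, H. and Holzer, M. (2007). "Computational complexity of NFA minimization for finite and unary languages," *Proc. LATA*.
- Jiang, T., McDowell, E., and Ravikumar, B. (1991). "The structure and complexity of minimal NFA's over a unary alphabet," *Proc. FSTTCS*, LNCS 560.
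- Jiang, T. and Ravikumar, B. (1993). "Minimal NFA problems are hard," *SIAM J. Computing* 22.
- Pham, H.T. and Zakharov, D. (2024). "Sharp bound for the Erdős–Straus non-averaging set problem," arXiv:2410.14624.
- Pitt, L. and Warmuth, M.K. (1993). "The minimum consistent DFA problem cannot be approximated within any polynomial," *J. ACM* 40.
- Roth, K.F. (1951). "On a problem of Heilbronn," *J. London Math. Soc.* 26.
- Stockmeyer, L.J. and Meyer, A.R. (1973). "Word problems requiring exponential time," *Proc. 5th STOC*.
- Umans, C. (1999). "Hardness of approximating $\Sigma_2^p$ minimization problems," *Proc. 40th FOCS*.
- Zuckerman, D. (2007). "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing* 3.
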